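\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\MED}{\mathrm{MED}}
\newcommand{\KDE}{\mathrm{KDE}}
\newcommand{\CEN}{\mathrm{CEN}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{When Kernel $k$-Medoids Equals\\ Density-Based Vector Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hard Vector Quantization~(VQ) summarizes $n$ data points by $k$ of them.
The selection can be posed as a Quadratic Unconstrained Binary Optimization~(QUBO) problem, starting either from $k$-medoids with a distance $D$ or from Kernel Density Estimation~(KDE) with a kernel $K$.
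Gerlach, M\"ucke and Bauckhage showed that the two models coincide if $K$ is normalized, $D=1-K$, and the $k$-medoids weight is $2k/n$.
We replace this sufficient condition by a complete characterization, valid for every Mercer kernel with an injective feature map.
The models select the same prototypes on all datasets if and only if $D$ is proportional to the squared feature distance, or both are line metrics with the same order, or both are four-point rectangles with the same diagonals.
The condition is necessary even if we only ask for one common optimum and one value of $k$.
We also prove a converse reduction from $k$-medoids to KDE, which can fail only for $n=2k$.
Finally, the known QUBO needs a penalty weight of $\sqrt k+O(1)$ in the worst case, whereas after centering any weight above $1$ suffices, and this constant is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

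Vector Quantization~(VQ) replaces a large dataset by a small codebook of prototypes~\cite{gersho}.
It is called hard if every prototype must be a data point, so that the codebook can be inspected like the data itself.

Two ways of judging a codebook are common.
The quadratic $k$-medoids model (MED-VQ) uses a distance $D$.
It rewards prototypes that are close to the data and far from each other, with a weight $\gamma$ between these goals~\cite{bauckhage2019}.
The Kernel Density Estimation model (KDE-VQ) uses a kernel $K$ and minimizes the Maximum Mean Discrepancy~(MMD) between codebook and data~\cite{bauckhage2020}.

Both models search over all $k$-subsets of $n$ points.
Penalizing subsets of the wrong size turns them into Quadratic Unconstrained Binary Optimization~(QUBO) problems
\begin{equation*}
\min_{\vec z\in\{0,1\}^n}\ \vec z^\top\mat Q\vec z\;,
\end{equation*}
the input format of quantum annealers and other Ising machines~\cite{mohseni}.
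The penalty must be large enough to be correct, but large penalties use up the limited precision of such devices~\cite{kuzel}.

Gerlach, M\"ucke and Bauckhage~\cite{gerlach} proved that the two QUBO matrices are equal, for suitable penalties, if $K(x,x)=1$, $D=1-K$ and $\gamma=2k/n$.
This does not tell us which other distances and weights reproduce KDE-VQ, since different objectives can have the same minimizers.
It also leaves open whether MED-VQ is strictly more general, and how large the penalty has to be.
In this paper, we address these questions with three results:
\begin{itemize}
\item We determine all pairs of a distance and a kernel with injective feature map that select the same prototypes on every dataset (Theorem~\ref{thm:main}). Neither normalization nor the triangle inequality is assumed. Besides the expected pairs, there are exactly two exceptional families.
\item We show that a single MED-VQ instance, with any distance and weight, is a KDE-VQ instance for the Radial Basis Function~(RBF) kernel on re-embedded data. The only obstruction occurs at $n=2k$, and we describe it exactly (Theorem~\ref{thm:converse}).
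\item We determine the worst-case penalty of the QUBO in~\cite{gerlach} to be $\sqrt k$ up to an additive constant. We then give a centered QUBO, valid for all Mercer kernels, whose penalty depends on neither $n$ nor $k$ (Theorem~\ref{thm:penalty}).
\end{itemize}
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:background} defines the models.
The results are proved in Sec.~\ref{sec:relationship} and discussed in Sec.~\ref{sec:discussion}, before Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The quadratic $k$-medoids model was introduced in~\cite{bauckhage2019}.
Its parameters are studied experimentally in~\cite{sijpesteijn}, and a continuous solver for it is developed in~\cite{zheng}.
MMD-based selection is written as a discrete quadratic program in~\cite{bauckhage2020,teymur}.
The closest work to ours is~\cite{gerlach}, which links the two lines.

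In statistics, Sejdinovic et al.~\cite{sejdinovic} showed that every squared MMD is an energy distance for the kernel-induced semimetric.
For subsets of size $k$, this already removes the normalization assumption of~\cite{gerlach}, and we claim no novelty for that step (Prop.~\ref{prop:identity}).
Their result concerns equal objective values, whereas we classify equal minimizers.
Mak and Joseph~\cite{mak} study minimizers of the energy distance and note that, on the real line, they minimize the $L_2$ discrepancy.
This fact underlies our first exceptional family.

Kirk~\cite{kirk} encodes cardinality-constrained quadratic programs as MMD subset selection to prove NP-hardness.
There, the mean embedding of the target is chosen freely.
In Theorem~\ref{thm:converse}, the target must be the empirical distribution of the candidates, which is the source of the obstruction at $n=2k$.

Penalty weights for general QUBO reformulations are studied in~\cite{alessandroni}.
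For cardinality constraints, Ku\v zel et al.~\cite{kuzel} bound the admissible weights through the optimal values at all other cardinalities.
They show that the best weight is NP-hard to compute, and they give explicit bounds for the sparsest $k$-subgraph problem.
Theorem~\ref{thm:penalty} gives explicit bounds for VQ together with matching examples.

We use several classical tools: the classification of metrics whose triangles are all degenerate~\cite{menger,richmond}, cut decompositions~\cite{deza}, and double centering~\cite{schoenberg,schoelkopf}.
Recovering an objective from the hyperplanes on which two decisions tie is a familiar idea in property elicitation~\cite{lambert}.

\section{Background}
\label{sec:background}

Vectors and matrices are set in bold.
We write $\vec 1$ for the all-ones vector, $\bar a$ for the mean of the entries of $\vec a$, and $\mat H=\mat I-\frac1n\vec 1\vec 1^\top$ for the centering matrix.

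Let $\X$ be a set with at least two elements.
A \emph{dataset} is a list $x^1,\dots,x^n\in\X$, in which points may repeat (see Corollary~\ref{cor:rbf} for distinct points).
Throughout, $1\le k<n$.
A selection is a vector $\vec z\in\{0,1\}^n$.
We put $s=\vec 1^\top\vec z-k$ and call $\vec z$ \emph{feasible} if $s=0$.

\subsection{$k$-Medoids}

A \emph{distance measure} is a symmetric function $D:\X\times\X\to\R$ with $D(x,x)=0$ and $D(x,y)>0$ for $x\ne y$.
Let $\mat D$ be its matrix on the dataset.
For $\gamma>0$, the problem $\MED(D,\gamma)$ is to minimize
\begin{equation*}
F_{D,\gamma}(\vec z)=-\vec z^\top\mat D\vec z+\gamma(\mat D\vec 1)^\top\vec z
\end{equation*}
over feasible $\vec z$.
As in~\cite{gerlach}, MED-VQ always means this quadratic model, not the nearest-medoid cost.
We use the notation $F_{D,\gamma}$ for any symmetric matrix $\mat D$.
Adding $\lambda_{\MED}s^2$ gives, up to a constant, the QUBO with matrix
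\begin{equation*}
\mat Q_{\MED}=-\mat D+\gamma\diag[\mat D\vec 1]+\lambda_{\MED}(\vec 1\vec 1^\top-2k\mat I)\;.
\end{equation*}
With $\vec\xi=\vec z-\frac kn\vec 1$, completing the square yields
\begin{equation}\label{eq:square}
F_{D,2k/n}(\vec z)=-\vec\xi^\top\mat D\vec\xi+\tfrac{k^2}{n^2}\vec 1^\top\mat D\vec 1\;.
\end{equation}

\subsection{Kernel Density Estimation}

A Mercer kernel has the form $K(x,y)=\langle\phi(x),\phi(y)\rangle$ for a feature map $\phi$ into a real Hilbert space.
It is \emph{normalized} if $K(x,x)=1$ for all $x$, and \emph{separating} if $\phi$ is injective.
Define
\begin{equation*}
D_K(x,y)=\tfrac12\|\phi(x)-\phi(y)\|^2\;.
\end{equation*}
This is a distance measure if $K$ is separating, and it equals $1-K$ if $K$ is normalized.
Every kernel becomes separating once points with equal features are identified.

Let $\mat K$ be the kernel matrix and $\mu=\frac1n\sum_i\phi(x^i)$.
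The problem $\KDE(K)$ is to minimize
\begin{align}
G_K(\vec z)&=\vec z^\top\mat K\vec z-\tfrac{2k}{n}(\mat K\vec 1)^\top\vec z\notag\\
&=\Big\|\sum_i z_i\phi(x^i)-k\mu\Big\|^2-k^2\|\mu\|^2\label{eq:mmd}
\end{align}
over feasible $\vec z$.
For such $\vec z$, the norm is $k$ times the MMD between prototypes and data.
Adding $\lambda_{\KDE}s^2$ leads to
\begin{equation*}
\mat Q_{\KDE}=\mat K-\tfrac{2k}{n}\diag[\mat K\vec 1]+\lambda_{\KDE}(\vec 1\vec 1^\top-2k\mat I)\;.
\end{equation*}
A \emph{solution} of $\MED(D,\gamma)$ or $\KDE(K)$ is a global minimizer among the feasible vectors.

\section{Relationship between MED and KDE}
\label{sec:relationship}

We start from the identity of~\cite{sejdinovic}, keeping track of infeasible vectors.

\begin{proposition}\label{prop:identity}
Let $K$ be a Mercer kernel and $\vec\kappa$ the diagonal of $\mat K$. For all $\vec z\in\{0,1\}^n$,
\begin{equation*}
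F_{D_K,2k/n}(\vec z)=G_K(\vec z)+k^2\bar\kappa-s\,(\vec\kappa^\top\vec z-k\bar\kappa)\;.
\end{equation*}
Hence $\MED(D_K,2k/n)$ and $\KDE(K)$ have the same solutions.
\end{proposition}
\begin{proof}
From $\mat D_K=\frac12(\vec\kappa\vec 1^\top+\vec 1\vec\kappa^\top)-\mat K$ we get
\begin{align*}
\vec z^\top\mat D_K\vec z&=(k+s)\vec\kappa^\top\vec z-\vec z^\top\mat K\vec z\;,\\
\tfrac{2k}{n}(\mat D_K\vec 1)^\top\vec z&=k\vec\kappa^\top\vec z+k(k+s)\bar\kappa-\tfrac{2k}{n}(\mat K\vec 1)^\top\vec z\;.
\end{align*}
Subtract the first line from the second.
\end{proof}

For normalized kernels, the identity reads
\begin{equation}\label{eq:normalized}
F_{1-K,2k/n}=G_K+k^2-s^2\;.
\end{equation}
This is the theorem of~\cite{gerlach}, with $\lambda_{\MED}=\lambda_{\KDE}+1$. (The two subscripts are interchanged in the statement there.)

\subsection{Equivalence on All Datasets}

We call two distance measures $d$ and $D$ on $\X$ \emph{compatible} if one of the following holds.
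\begin{itemize}
\item[(P)] \emph{Proportional:} $D=c\,d$ for some $c>0$.
\item[(L)] \emph{Lines:} $d(x,y)=|f(x)-f(y)|$ and $D(x,y)=|g(x)-g(y)|$ for injective maps $f,g:\X\to\R$ that induce the same order on $\X$.
\item[(R)] \emph{Rectangles:} $\X$ can be identified with $\{0,1\}^2$ so that, for some $a_1,a_2,b_1,b_2>0$,
\begin{align*}
d(x,y)&=a_1|x_1-y_1|+a_2|x_2-y_2|\;,\\
D(x,y)&=b_1|x_1-y_1|+b_2|x_2-y_2|\;.
\end{align*}
\end{itemize}
In cases (L) and (R) the two objectives need not be affinely related, but their minimizers still agree.

\begin{proposition}\label{prop:sufficient}
If $d$ and $D$ are compatible, then $\MED(d,2k/n)$ and $\MED(D,2k/n)$ have the same solutions for every dataset and every $k$.
\end{proposition}
\begin{proof}
Case (P) is clear.
For $A\subset\{1,\dots,n\}$, let the cut matrix $\mat\Delta_A$ have entry $1$ at $(i,j)$ if exactly one of $i,j$ lies in $A$, and $0$ otherwise.
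Write $\xi(A)=\sum_{i\in A}\xi_i$.
For feasible $\vec z$, the entries of $\vec\xi$ sum to zero, so
\begin{equation}\label{eq:cut}
-\vec\xi^\top\mat\Delta_A\vec\xi=2\,\xi(A)^2\;.
\end{equation}
Since $\xi(A)\in\mathbb Z-k|A|/n$, this term cannot be made smaller once $|\xi(A)|\le\frac12$.
We show that both distance matrices are positive combinations of the same cuts $A_j$, and that some feasible $\vec z$ has $|\xi(A_j)|\le\frac12$ for all $j$.
By~\eqref{eq:square}, the solutions of both problems are then exactly the feasible vectors with this property.

In case (L), sort the data so that $f(x^1)\le\dots\le f(x^n)$.
The cuts are $A_j=\{1,\dots,j\}$ for those $j$ with $x^j\ne x^{j+1}$.
Their coefficients are $f(x^{j+1})-f(x^j)$ and $g(x^{j+1})-g(x^j)$, respectively.
Set
\begin{equation*}
z_j=\big\lfloor \tfrac{jk}{n}+\tfrac12\big\rfloor-\big\lfloor\tfrac{(j-1)k}{n}+\tfrac12\big\rfloor\in\{0,1\}\;.
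\end{equation*}
By telescoping, $\vec z$ is feasible and $|\xi(A_j)|\le\frac12$ for all $j$.

In case (R), the cuts are $A_j=\{i:x^i_j=1\}$ for $j=1,2$.
Put $u=\xi(A_1)$ and $v=\xi(A_2)$, and choose a feasible $\vec z$ that minimizes $u^2+v^2$.
Suppose that $\max(|u|,|v|)>\frac12$.
After exchanging or reflecting coordinates, $u>\frac12$.
Let $\xi_{ab}$ be the sum of $\vec\xi$ over the copies of the point $(a,b)$, so that
\begin{equation*}
\xi_{10}+\xi_{11}=u=-(\xi_{00}+\xi_{01})\;.
\end{equation*}
Reflecting the second coordinate if necessary, we have $\xi_{11}>0$.
A point with positive sum has a selected copy, and a point with negative sum has an unselected copy.

If $\xi_{01}<0$, move a prototype from $(1,1)$ to $(0,1)$.
If $\xi_{01}\ge0$, then $\xi_{00}<0$; if moreover $\xi_{10}>0$, move one from $(1,0)$ to $(0,0)$.
Both moves turn $(u,v)$ into $(u-1,v)$.
In the remaining case $\xi_{01}\ge0\ge\xi_{10}$, we have $v\ge\xi_{11}\ge u>\frac12$, and a move from $(1,1)$ to $(0,0)$ gives $(u-1,v-1)$.
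In each case $u^2+v^2$ decreases, a contradiction.
\end{proof}

For the converse, we test the models on three distinct points $x,y,w$ with multiplicities $n_x,n_y,n_w$.
Say that a selection has \emph{type 0} if it consists of $k$ copies of $x$, and \emph{type 1} if it consists of $k-1$ copies of $x$ and one copy of $y$.
Passing from type 0 to type 1 changes $F_{D,\gamma}$ by
\begin{equation}\label{eq:switch}
D(x,y)\big[\gamma(n_x-n_y-\rho_Dn_w)-2(k-1)\big]\;,
\end{equation}
where
\begin{equation*}
\rho_D=\frac{D(x,w)-D(y,w)}{D(x,y)}\;.
\end{equation*}
For datasets on two points, the term $\rho_Dn_w$ is absent.
We call the triple \emph{additive} for $D$ with \emph{middle} $y$ if $D(x,w)=D(x,y)+D(y,w)$.

\begin{proposition}\label{prop:triples}
Let $K$ be a separating Mercer kernel, $d=D_K$, and $D$ a distance measure.
Fix $k\ge1$.
Suppose that, for each $n$ in an infinite set $N$, there is $\gamma_n>0$ such that $\MED(D,\gamma_n)$ and $\KDE(K)$ have a common solution on every dataset of size $n$.
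Then:
\begin{itemize}
\item[(a)] If $k\ge2$, then for all $n\in N$ with $n\ge4k$,
\begin{equation}\label{eq:window}
\frac{2k}{n+4}\le\gamma_n\le\frac{2k}{n-4}\;.
\end{equation}
\item[(b)] On every triple of distinct points, $D$ is proportional to $d$, or both are additive with the same middle.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Take $n-j$ copies of $x$ and $j$ copies of $y\ne x$.
By~\eqref{eq:mmd}, $\KDE(K)$ minimizes $|a-kj/n|$, where $a$ is the number of selected copies of $y$.
Let $j_-=\lceil\frac{n}{2k}\rceil-1$ and $j_+=\lfloor\frac n{2k}\rfloor+1$.
As $n\ge4k$, we have $j_-\ge1$ and $n-j_+\ge k$, so both types are available for $j=j_\pm$.
Also $kj_-/n<\frac12<kj_+/n\le\frac34$.
Thus all KDE solutions have type 0 for $j_-$ and type 1 for $j_+$.
Now~\eqref{eq:switch} forces
\begin{equation*}
\gamma_n(n-2j_+)\le2(k-1)\le\gamma_n(n-2j_-)\;.
\end{equation*}
Both numbers $n-2j_\pm$ are within $2$ of $n(k-1)/k$.
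Multiplying by $k/(k-1)\le2$ gives $\gamma_n(n-4)\le2k\le\gamma_n(n+4)$.

(b) For $k=1$, feasible vectors satisfy $\vec z^\top\mat D\vec z=0$.
The solutions then do not depend on the weight, and we may take $\gamma_n=2/n$.
Together with (a), this gives $n\gamma_n\to2k$ along $N$ for every $k$.

Label the triple so that $d(x,w)$ is its largest distance.
For $u=\phi(y)-\phi(x)$ and $v=\phi(w)-\phi(x)$,
\begin{equation}\label{eq:acute}
\begin{aligned}
\langle u,v\rangle&=d(x,w)+d(x,y)-d(y,w)>0\;,\\
\|v\|^2-\langle u,v\rangle&=d(x,w)-d(x,y)+d(y,w)>0\;.
\end{aligned}
\end{equation}
Consider a dataset on $\{x,y,w\}$ with relative frequencies $\vec p=(p_x,p_y,p_w)$.
By~\eqref{eq:mmd}, a feasible selection with $a$ copies of $y$ and $b$ copies of $w$ has, up to a constant, the KDE objective
\begin{equation*}
h_{\vec p}(a,b)=\|(a-kp_y)u+(b-kp_w)v\|^2\;.
\end{equation*}
At $\vec p^0=(1-\frac1{2k},\frac1{2k},0)$, this equals
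\begin{multline*}
\tfrac14\|u\|^2+a(a-1)\|u\|^2+2ab\langle u,v\rangle\\
+b\big(b\|v\|^2-\langle u,v\rangle\big)\;.
\end{multline*}
By~\eqref{eq:acute}, its only minimizers over integers $a,b\ge0$ are $(0,0)$ and $(1,0)$.
There are finitely many pairs with $a+b\le k$.
By continuity, no other such pair minimizes $h_{\vec p}$ for $\vec p$ in some open neighborhood $U$ of $\vec p^0$.

Assume $\rho_D\ne\rho_d$ and pick $\rho$ strictly between them.
Define $\vec p$ by $p_x+p_y+p_w=1$ and
\begin{equation*}
p_w=\varepsilon\;,\qquad p_x-p_y=\tfrac{k-1}{k}+\rho\varepsilon\;.
\end{equation*}
Fix $\varepsilon>0$ so small that $\vec p$ is positive and lies in $U$.
Take datasets of sizes $n\in N$ whose frequencies converge to $\vec p$.
For large $n$, both types are available and every KDE solution has one of them.
The bracket in~\eqref{eq:switch} converges to $2k\varepsilon(\rho-\rho_D)$ for $(D,\gamma_n)$ and to $2k\varepsilon(\rho-\rho_d)$ for $(d,2k/n)$.
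These limits have opposite signs.
By Prop.~\ref{prop:identity}, for large $n$ all KDE solutions have the same type, while $\MED(D,\gamma_n)$ strictly prefers the other type.
This contradicts the hypothesis, so $\rho_D=\rho_d$.

The same argument applies with $x$ and $w$ exchanged.
With $\alpha=D(x,y)/d(x,y)$ and $\beta=D(y,w)/d(y,w)$, the two conclusions are
\begin{align*}
D(x,w)&=\beta\,d(y,w)+\alpha\big(d(x,w)-d(y,w)\big)\;,\\
D(x,w)&=\alpha\,d(x,y)+\beta\big(d(x,w)-d(x,y)\big)\;.
\end{align*}
Subtracting them gives
\begin{equation*}
(\alpha-\beta)\big(d(x,w)-d(x,y)-d(y,w)\big)=0\;.
\end{equation*}
If $\alpha=\beta$, then $D=\alpha d$ on the triple.
Otherwise $d$ is additive with middle $y$, and the first equation becomes $D(x,w)=D(y,w)+D(x,y)$.
\end{proof}

To pass from triples to all of $\X$, we use a theorem that goes back to Menger~\cite{menger}, in the form given in~\cite{richmond}:
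\emph{a metric space in which every triple is additive is isometric to a subset of $\R$, or to $\{0,a_1\}\times\{0,a_2\}$ with the $\ell_1$ metric for some $a_1,a_2>0$.}

\begin{proposition}\label{prop:global}
Any two distance measures $d$ and $D$ with property (b) of Prop.~\ref{prop:triples} are compatible.
\end{proposition}
\begin{proof}
First suppose that some triple $T$ is not additive for $d$.
Then $D=c\,d$ on $T$ for some $c>0$.
Put $E=D-c\,d$.
We claim that if $M\supset T$ and $E$ vanishes on $M\times M$, then $E(x,a)=0$ for all $x\in\X$ and $a\in M$.

Suppose that $E(x,a)\ne0$, so that $x\notin M$, and let $b\in M\setminus\{a\}$.
As $E(a,b)=0$, the two measures are not proportional on $\{x,a,b\}$.
So both are additive with the same middle, and hence so is $E$.
If the middle is $x$, then
\begin{equation*}
E(x,b)=-E(x,a)\;,\quad d(a,b)=d(x,a)+d(x,b)\;.
\end{equation*}
If the middle is $a$ or $b$, then
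\begin{equation*}
E(x,b)=E(x,a)\;,\quad d(a,b)=|d(x,a)-d(x,b)|\;.
\end{equation*}
In particular, $E(x,\cdot)$ vanishes nowhere on $M$, so this alternative holds for all distinct $a,b\in M$.
The map $f(a)=\sgn(E(x,a))\,d(x,a)$ therefore satisfies $d(a,b)=|f(a)-f(b)|$ on $M$.
Then $T$ is additive, a contradiction, and the claim follows.
Applying it to $M=T$ and then to $M=T\cup\{y\}$ gives $E(x,y)=0$ for all $x,y\in\X$.
This is case (P).

Now suppose that every triple is additive for $d$.
By (b), every triple is additive for $D$ with the same middle.
Both measures are then metrics, and each is a line or a rectangle by Menger's theorem.

In a rectangle every point is the middle of some triple, which fails for four points on a line.
So if one measure is a rectangle, both are.
The middle of a triple is then the point diagonally opposite to the omitted one.
Hence the diagonals agree, and we are in case (R).

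Otherwise, let $f$ and $g$ be isometric embeddings of $d$ and $D$ into $\R$.
Since the middles agree, $g\circ f^{-1}$ is monotone on every triple.
It thus has the same direction on any two pairs that share a point.
Any two disjoint pairs both meet a third pair, so $g\circ f^{-1}$ is monotone.
Replacing $g$ by $-g$ if necessary gives case (L).
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K$ be a separating Mercer kernel and $D$ a distance measure on $\X$. The following are equivalent.
\begin{itemize}
\item[(i)] $D_K$ and $D$ are compatible.
\item[(ii)] For every dataset and every $k$, $\MED(D,2k/n)$ and $\KDE(K)$ have the same solutions.
\item[(iii)] For every dataset and every $k$, there is $\gamma>0$, which may depend on both, such that $\MED(D,\gamma)$ and $\KDE(K)$ have a common solution.
\item[(iv)] For some $k$ and infinitely many $n$, there is $\gamma_n>0$ such that $\MED(D,\gamma_n)$ and $\KDE(K)$ have a common solution on every dataset of size $n$.
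\end{itemize}
If $k\ge2$, the weights in (iv) satisfy~\eqref{eq:window} whenever $n\ge4k$.
\end{theorem}
\begin{proof}
Props.~\ref{prop:identity} and~\ref{prop:sufficient} give (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.
For (iii)$\Rightarrow$(iv), take $k=1$, where the solutions do not depend on $\gamma$.
Props.~\ref{prop:triples} and~\ref{prop:global} give (iv)$\Rightarrow$(i) and the bound on $\gamma_n$.
\end{proof}

For the most common kernels, the exceptional cases do not occur.

\begin{corollary}\label{cor:rbf}
Let $K$ be an RBF or Laplacian kernel on $\X=\R^q$, $q\ge1$.
Then (i)--(iv) hold if and only if $D=c\,(1-K)$ for some $c>0$.
If $D$ is continuous, it suffices to assume (iv) for datasets of distinct points.
\end{corollary}
\begin{proof}
For three points that are far apart, all three values of $D_K=1-K$ lie in $(\frac12,1]$.
This triple is not additive, which excludes (L) and (R).
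For the last statement, approximate an arbitrary dataset by a sequence of datasets of distinct points.
Some $\vec z$ is a common solution for infinitely many of them.
By continuity, it is also one for the limit.
\end{proof}

The interval~\eqref{eq:window} cannot be reduced to a point in general.
If $|\X|=2$ and $n$ is odd, then $kj/n$ is never a half-integer.
The optimal number of copies of each point is then unique on each of the finitely many datasets, and it survives small changes of $\gamma$.
For the RBF kernel in the plane, however, the weight is forced exactly.

\begin{proposition}\label{prop:gamma}
Let $K(x,y)=\exp(-\|x-y\|^2)$ on $\R^2$, let $2\le k<n/2$, and let $0<\gamma\ne2k/n$.
Then $\MED(1-K,\gamma)$ and $\KDE(K)$ have no common solution on some dataset of size $n$.
\end{proposition}
\begin{proof}
Take $n-2$ copies of $x=(0,0)$, followed by $y=(\varepsilon,0)$ and $w=(t\varepsilon,1)$.
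As $\varepsilon\to0$,
\begin{equation*}
\rho_{D_K}=\frac{e^{-(t-1)^2\varepsilon^2}-e^{-t^2\varepsilon^2}}{e\,(1-e^{-\varepsilon^2})}\to\frac{2t-1}{e}\;.
\end{equation*}
Choose $t$ so that $n-3-(2t-1)/e$ lies strictly between $2(k-1)/\gamma$ and $n(k-1)/k$.
For small $\varepsilon$, expression~\eqref{eq:switch} then has opposite signs for the weights $\gamma$ and $2k/n$.

Moreover, $\mat D_K\to(1-e^{-1})\mat\Delta_{\{n\}}$.
By Prop.~\ref{prop:identity}, \eqref{eq:square} and~\eqref{eq:cut}, the limiting KDE objective is $2(1-e^{-1})(z_n-k/n)^2$ up to a constant.
As $k/n<\frac12$, no KDE solution selects $w$ for small $\varepsilon$.
So all KDE solutions have the same type, 0 or 1, and $\MED(1-K,\gamma)$ strictly prefers the other.
\end{proof}

\subsection{The Converse on a Single Dataset}

So far, $D$ and $K$ were fixed before seeing the data.
We now allow the kernel matrix to depend on the instance.
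For $\vec\omega\in\R^n$, let
\begin{equation*}
\mat S(\vec\omega)=\vec\omega\vec 1^\top+\vec 1\vec\omega^\top-2\diag[\vec\omega]\;.
\end{equation*}
If $\vec z$ has $m$ ones, then $\vec z^\top\mat S(\vec\omega)\vec z=2(m-1)\vec\omega^\top\vec z$.
Together with $\mat S(\vec\omega)\vec 1=(n-2)\vec\omega+n\bar\omega\vec 1$, this gives
\begin{equation}\label{eq:star}
F_{S(\vec\omega),2k/n}(\vec z)=\big(2(k-m+1)-\tfrac{4k}{n}\big)\vec\omega^\top\vec z+2km\bar\omega\;.
\end{equation}

\begin{theorem}\label{thm:converse}
Let $\mat D$ be a symmetric $n\times n$ matrix with zero diagonal and let $\gamma>0$. The following are equivalent.
\begin{itemize}
\item[(i)] There are a positive semidefinite matrix $\mat K$ and $\varepsilon>0$ such that $G_K-\varepsilon F_{D,\gamma}$ is constant on feasible vectors.
\item[(ii)] This holds with $K_{ij}=\exp(-\|\vec y^i-\vec y^j\|^2)$ for some distinct points $\vec y^1,\dots,\vec y^n\in\R^{n-1}$.
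\item[(iii)] $n\ne2k$, or $\gamma=1$, or all row sums of $\mat D$ are equal.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\vec r=\mat D\vec 1$. The implication (ii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(iii).
Let $n=2k$.
The map $\vec z\mapsto\vec 1-\vec z$ preserves feasibility and negates $\vec\xi$.
By~\eqref{eq:square} and Prop.~\ref{prop:identity}, it preserves $F_{D,1}$ and $G_K$ on feasible vectors.
By (i), it also preserves $F_{D,\gamma}-F_{D,1}=(\gamma-1)\vec r^\top\vec z$.
If $\gamma\ne1$, then $\vec r^\top\vec z=\frac12\vec r^\top\vec 1$ for all feasible $\vec z$.
Exchanging a selected and an unselected index shows that all entries of $\vec r$ are equal.

(iii)$\Rightarrow$(ii).
If $n=2k$, put $\mat E=\mat D$.
Otherwise put
\begin{equation*}
\mat E=\mat D+\frac{\gamma-2k/n}{2-4k/n}\,\mat S(\vec r)\;.
\end{equation*}
In both cases $F_{E,2k/n}-F_{D,\gamma}$ is constant on feasible vectors, by (iii) or by~\eqref{eq:star} with $m=k$.
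Define
\begin{equation*}
\mat K=\vec 1\vec 1^\top-\mat S(\tfrac14\vec 1)-\varepsilon\mat E\;,
\end{equation*}
so that $K_{ii}=1$ and $K_{ij}=\frac12-\varepsilon E_{ij}$ for $i\ne j$.
For small $\varepsilon$, let $L_{ij}=-\ln K_{ij}$ and $\mat B=-\frac12\mat H\mat L\mat H$, as in~\cite{schoenberg}.

At $\varepsilon=0$ we have $\mat B=\frac{\ln2}{2}\mat H$, which is positive definite on $\vec 1^\perp$.
This persists for small $\varepsilon>0$.
Since $\mat B\vec 1=\vec 0$, the matrix $\mat B$ is the Gram matrix of points $\vec y^i\in\R^{n-1}$.
They satisfy $\|\vec y^i-\vec y^j\|^2=B_{ii}+B_{jj}-2B_{ij}=L_{ij}$, which is positive for $i\ne j$.
So $\mat K$ has the required form.

Finally, $\mat D_K=\mat S(\frac14\vec 1)+\varepsilon\mat E$.
By~\eqref{eq:star}, the first summand contributes a constant on feasible vectors, and Prop.~\ref{prop:identity} gives the claim.
\end{proof}

\subsection{Penalty Weights}

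A penalty weight is \emph{exact} for an instance if every minimizer of the QUBO is feasible.
Let $\psi_i=\phi(x^i)-\mu$ be the centered features~\cite{schoelkopf} and put
\begin{equation*}
C(\vec z)=\Big\|\sum_iz_i\psi_i\Big\|^2=\vec z^\top\mat H\mat K\mat H\vec z\;.
\end{equation*}
By~\eqref{eq:mmd}, $C=G_K+k^2\|\mu\|^2$ on feasible vectors.
Up to a constant, $C+\lambda s^2$ is the QUBO with matrix
\begin{align*}
\mat Q_{\CEN}&=\mat H\mat K\mat H+\lambda(\vec 1\vec 1^\top-2k\mat I)\\
&=-\mat H\mat D_K\mat H+\lambda(\vec 1\vec 1^\top-2k\mat I)\;,
\end{align*}
where the second line uses $\mat H\vec 1=\vec 0$.
Thus, after centering, the kernel and distance forms of the matrix are equal for every Mercer kernel.

\begin{theorem}\label{thm:penalty}
Let $K$ be a Mercer kernel.
\begin{itemize}
\item[(a)] Every $\lambda>\max_iK_{ii}$ is exact for $\mat Q_{\CEN}$. Moreover, every infeasible vector is strictly improved by some single bit flip that reduces $|s|$.
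\item[(b)] For every $k$, there are normalized instances with arbitrarily large $n$ for which no $\lambda\le1$ is exact for $\mat Q_{\CEN}$.
\item[(c)] If $K$ is normalized, every $\lambda_{\KDE}>\sqrt k+1$ is exact for $\mat Q_{\KDE}$.
\item[(d)] If $k\ge2$ and $\lambda_{\KDE}<\sqrt k-1$, then for all large $n$ there is a normalized instance for which no minimizer of $\mat Q_{\KDE}$ is feasible.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $A$ be a set of $m\ge1$ indices and $v=\sum_{i\in A}\psi_i$. Then
\begin{equation*}
\frac1m\sum_{i\in A}\|v-\psi_i\|^2=\Big\|v-\frac vm\Big\|^2+\frac1m\sum_{i\in A}\Big\|\psi_i-\frac vm\Big\|^2.
\end{equation*}
The first term on the right is at most $\|v\|^2$.
The second is the variance of the vectors $\phi(x^i)$, $i\in A$, and so it is at most $\max_iK_{ii}$.
Hence some index can be removed from $A$ while increasing $\|v\|^2$ by at most $\max_iK_{ii}$.

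If $s>0$, apply this to the selected indices.
If $s<0$, apply it to the unselected indices, using that $\sum_i\psi_i=0$ implies $C(\vec 1-\vec z)=C(\vec z)$.
In both cases, one flip reduces $|s|$ by one and increases $C$ by at most $\max_iK_{ii}$.
The penalty drops by $\lambda(2|s|-1)\ge\lambda$.

(b) Take $k+1$ unit vectors with pairwise inner products $-1/k$; they sum to zero.
Let the features be any number of copies of this simplex, placed in mutually orthogonal subspaces.
Then $\mu=0$.
A sum of $j\le k$ vectors from one copy has squared norm $j(k+1-j)/k\ge j/k$, so $C\ge1$ on feasible vectors.
Selecting one whole copy is infeasible and gives $C+\lambda s^2=\lambda\le1$.

(c) Let $C^*$ be the minimum of $C$ over feasible vectors and $\sigma^2=\frac1n\sum_i\|\psi_i\|^2=1-\|\mu\|^2$.
Since $\sum_{i\ne j}\langle\psi_i,\psi_j\rangle=-n\sigma^2$, averaging over all feasible vectors gives
\begin{equation*}
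C^*\le k\sigma^2-\tfrac{k(k-1)}{n-1}\sigma^2\le k\sigma^2\;.
\end{equation*}
Let $\vec z$ be infeasible and $v=\sum_iz_i\psi_i$.
Applying $|s|$ flips from (a) shows $\|v\|^2\ge C^*-|s|$.
Put $a=\sqrt{\max(C^*-|s|,0)}\le\|v\|$ and $b=|s|\,\|\mu\|$.
By~\eqref{eq:mmd},
\begin{align*}
G_K(\vec z)+k^2\|\mu\|^2&=\|v+s\mu\|^2\\
&\ge(\|v\|-b)^2\ge a^2-2ab\;.
\end{align*}
For $a\ge b$, the last step follows from $\|v\|-b\ge a-b\ge0$.
For $a<b$, its right side is not positive.

Now $2ab\le2|s|\sqrt k\,\sigma\|\mu\|\le|s|\sqrt k$, because $\sigma^2+\|\mu\|^2=1$.
Therefore
\begin{equation*}
G_K(\vec z)+k^2\|\mu\|^2\ge C^*-|s|(1+\sqrt k)\;.
\end{equation*}
Adding $\lambda_{\KDE}s^2$ raises the left side above $C^*$, its value at a solution.

(d) Let $\vec a$ be the indicator vector of the first $k-1$ indices, and put
\begin{equation*}
b=\frac1{2(\sqrt k+1)}\;,\quad\vec\omega=\tfrac14\vec 1-b\vec a\;,\quad\mat K=\vec 1\vec 1^\top-\mat S(\vec\omega)\;.
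\end{equation*}
Then $K_{ii}=1$ and $\frac14-b=(k-1)b^2$, so $\vec\omega$ is positive.
For $\vec t\in\R^n$, write $X=\vec 1^\top\vec t$ and $Y=\vec a^\top\vec t$.
The Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_i\omega_it_i^2\ge(k-1)b^2\sum_{i<k}t_i^2\ge b^2Y^2\;,
\end{equation*}
and hence
\begin{equation*}
\vec t^\top\mat K\vec t=\tfrac12X^2+2bXY+2\sum_i\omega_it_i^2\ge\tfrac12(X+2bY)^2.
\end{equation*}
So $\mat K$ is a normalized kernel matrix with $\mat D_K=\mat S(\vec\omega)$.

Let $F=F_{D_K,2k/n}$ and let $n\to\infty$, so that $\bar\omega\to\frac14$.
By~\eqref{eq:star}, the minimum of $F$ over feasible vectors tends to
\begin{equation*}
2\big(\tfrac k4-(k-1)b\big)+\tfrac{k^2}{2}\;,
\end{equation*}
whereas $F(\vec a)$ tends to
\begin{equation*}
4(k-1)\big(\tfrac14-b\big)+\tfrac{k(k-1)}2\;.
\end{equation*}
The first limit exceeds the second by $1+2(k-1)b=\sqrt k$.
By~\eqref{eq:normalized}, the QUBO objective is $F+(\lambda_{\KDE}+1)s^2$ up to a constant.
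The vector $\vec a$ has $s=-1$, and $\lambda_{\KDE}+1<\sqrt k$.
For large $n$, it is thus better than every feasible vector.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:main} shows how little freedom there is in the correspondence found in~\cite{gerlach}.
As soon as one triple is not additive, the selected prototypes determine the distance up to scale.
For example, MED-VQ with the Euclidean distance on $\R^q$, $q\ge2$, is equivalent to KDE-VQ for no normalized separating kernel.
An equilateral triangle excludes (L) and (R), and the bound $D_K\le2$ excludes (P).

Both exceptional families do occur for normalized kernels.
Let $f:\R\to(0,1)$ be strictly increasing and $K(x,y)=1-|f(x)-f(y)|$.
This is a Mercer kernel, since $1-|a-b|=\min(a,b)+\min(1-a,1-b)$.
By case (L), it selects the same prototypes as the unbounded distance $|x-y|$.
Case (R) arises from the four unit vectors $(\pm\cos\theta,\pm\sin\theta)$ with $0<\theta<\pi/2$.
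A comparison of QUBO matrices does not detect these equivalences.

On a single dataset, MED-VQ is no more expressive than KDE-VQ unless $n=2k$.
The proof of Theorem~\ref{thm:converse} also explains the role of $\gamma$.
For $n\ne2k$, moving it away from $2k/n$ amounts to adding a multiple of $r_i+r_j$ to each off-diagonal entry $D_{ij}$, where $r_i$ is the total distance from $x^i$ to the data.

For implementations, Theorem~\ref{thm:penalty} favors $\mat Q_{\CEN}$.
It has the same $n$ variables and is computed from $\mat K$ in $O(n^2)$ operations.
For normalized kernels and $\lambda=2$, all its single-flip local minima are feasible, and its off-diagonal entries are bounded independently of $n$ and $k$.

The results have limits.
Theorem~\ref{thm:main} concerns exact minimizers, and its statement on data-dependent weights relies on $k=1$.
We leave open the case of data-dependent weights with a single fixed $k\ge2$.
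The factor $\varepsilon$ in Theorem~\ref{thm:converse} may be small, so that reduction can cost numerical precision.
We make no claim about spectral gaps or annealing times.

\section{Conclusion}
\label{sec:conclusion}

We characterized the distances and separating kernels for which quadratic $k$-medoids and density-based VQ choose the same prototypes on all datasets.
Apart from lines and four-point rectangles, the distance must be a multiple of the kernel-induced one.
For individual instances, we proved the reverse reduction and identified its only obstruction.
For the QUBO formulation with a normalized kernel, centering lowers the worst-case penalty threshold from $\sqrt k+O(1)$ to exactly $1$.

\end{document}
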